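# The Shortest Path Game on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Shortest Path Game two selfish players alternately move a common token from a source to a sink, and each pays for the edges it selects. Darmann, Pferschy and Schauer proved that deciding whether the subgame perfect equilibrium meets given cost bounds is PSPACE-complete on bipartite graphs. They left the case of bounded treewidth open.

We determine the complexity for every treewidth bound, for directed and for undirected graphs. The problem is PSPACE-complete on graphs of treewidth at most two, and on bipartite graphs of treewidth at most four. Both results hold with constant pathwidth and polynomially bounded positive integer costs. Both treewidth bounds are optimal unless P = PSPACE: the game is trivial on forests, and we give a polynomial time algorithm for bipartite graphs of treewidth at most three.

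## 1. Introduction

Shortest Path Game was introduced by Darmann, Pferschy and Schauer [3]. It is played on a directed or undirected graph $G$ with positive edge costs and two vertices $s$ and $t$, where $t$ is reachable from $s$. A token starts in $s$. Players $A$ and $B$ move it alternately along edges, beginning with $A$, and the mover pays for the edge. Play stops on the first arrival in $t$. Two rules apply.

> **(R1)** Every move must leave a feasible way to $t$.
>
> **(R2)** The walk must not contain a closed subwalk of positive even length.

A *state* is a pair $(v,P)$ of a vertex and the player who moves there. Rule (R2) says that no state occurs twice. Hence a move is legal exactly if the resulting walk can be completed to $t$ without repeating a state. A vertex may be visited twice, with an odd closed walk in between. In a bipartite graph every play is a simple path.

### 1.1. Solution concept

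A *position* is a walk from $s$ that consists of legal moves. Its *value* is the pair of costs that the players still incur under backward induction. As in [3], the mover minimizes its own cost, breaks ties in favor of a lower cost for the opponent, and resolves remaining ties by a fixed numbering of the vertices. The last rule does not affect values. The resulting play is the *spe-path*, and we consider the following problem.

> **Shortest Path Game.** Given $G$, $s$, $t$ and integers $C_A,C_B$, does the spe-path cost $A$ at most $C_A$ and $B$ at most $C_B$?

A depth-first traversal of the game tree shows that this problem is in PSPACE [3]. We call it *strongly* PSPACE-complete on a class if it is PSPACE-complete there with positive integer costs bounded by a polynomial in the size of the graph. Treewidth, pathwidth and bipartiteness always refer to the underlying undirected graph.

### 1.2. Related literature

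Darmann et al. [3] proved PSPACE-completeness for directed and for undirected bipartite graphs. They gave polynomial algorithms for directed acyclic graphs and for cactus graphs, and asked what happens at bounded treewidth. Although quantified Boolean formulas remain hard at bounded pathwidth (Atserias and Oliva [1]), they explained why their reduction is unlikely to benefit from this. In [4] the same authors studied a different game, in which each player has its own token.

The closest unweighted game is Geography (Schaefer [9], Lichtenstein and Sipser [7]). Bodlaender [2] solved Vertex Geography in linear time on graphs of bounded treewidth. Høivik and Vågset [6] recently showed that Edge Geography is XNLP-hard when parameterized by pathwidth. Their construction returns to the same vertices many times, which (R2) forbids. We know of no earlier hardness result for Shortest Path Game at bounded treewidth.

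We use several known ideas:

- Truth values are recorded by the parts of the graph already visited, as in [3, 7, 9].
- Arcs are replaced by undirected gadgets that penalize the wrong direction, as Fraenkel, Scheinerman and Ullman [5] did for Geography. Our gadget is a different one.
- The chains of stop-or-continue decisions in Section 3 are centipede games in the sense of Rosenthal [8].
- Swapping roles along an odd cycle, and decomposing the game along the blocks between $s$ and $t$, both come from [3].

### 1.3. Our contribution

We obtain the following classification, for directed as well as undirected graphs.

| Treewidth at most | All graphs | Bipartite graphs |
|---|---|---|
| 1 | trivial [3] | trivial [3] |
| 2 or 3 | strongly PSPACE-complete (Theorem 3) | polynomial (Theorem 5) |
| any $k\ge4$ | strongly PSPACE-complete | strongly PSPACE-complete (Theorem 2) |

Both hardness results hold at constant pathwidth. Theorem 2 implies the two PSPACE-completeness theorems of [3]. It also separates the game from Vertex Geography at bounded treewidth, although on bipartite graphs both games are played along simple paths.

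Our reductions start from arbitrary quantified formulas. No edge joins a clause to its variables. Instead, the index of a variable is encoded in a *cost*, and backward induction carries this number to the place where the variable is stored. This is how the width stays bounded.

Section 2 introduces a convenient intermediate model. Sections 3 and 4 contain the reductions, and Section 5 the algorithm.

## 2. Spe-paths in networks with even and odd arcs

A *network* is a directed multigraph with vertices $s$ and $t$ in which each arc is declared *even* or *odd*. After an even arc the same player moves again, and after an odd arc the turn passes. Loops are allowed and are odd. Each arc has a pair $(p,q)$ of nonnegative integer costs: the mover pays $p$ and the opponent pays $q$. Legality, values and the decision problem are defined as before, so no state may be repeated.

A network *has owners* if its vertices are assigned to the players, with $s$ assigned to $A$, such that an arc is odd exactly if its ends have different owners. In this case the owner of a vertex always moves there, and plays are simple paths.

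**Lemma 1.** *Consider an instance on a network of treewidth at most $k$, where $k\ge2$, and pathwidth $k'$. In polynomial time one can construct equivalent instances of Shortest Path Game on a directed graph and on an undirected graph. Both have treewidth at most $k$ and pathwidth at most $k'+10$. Their costs are positive integers, polynomially bounded in the size and the largest cost of the network. If the network has owners, both graphs are bipartite.*

**Proof.** We first remove zero costs. Let $K=1+2\sum_e(p_e+q_e+1)$. A play uses each arc at most twice, so its length and its two total costs are less than $K$. Replace every pair $(p,q)$ by
$$(K^2p+Kq+1,\;K^2q+Kp+1).$$
A continuation of length $l$ that cost a player $a$ and the opponent $b$ now costs that player $K^2a+Kb+l$. Minimizing this number minimizes $(a,b)$ lexicographically. By backward induction, the new equilibrium continuation from any position attains the old value when measured in the old costs. Replacing each bound $C$ by $K^2(C+1)-1$ therefore gives an equivalent instance. From now on $p,q\ge1$.

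Next we replace each arc $(u,v)$ by a gadget that simulates it with costs $(7p,7q)$, and multiply the bounds by $7$. In the directed case, an even arc becomes a directed path with costs $7p,\,7q$, and an odd arc becomes one with costs $7p-1,\,7q,\,1$. This clearly gives an equivalent instance.

For the undirected case let $\Omega=3+14\sum_e(p_e+q_e)$. A *diamond* consists of two parallel paths of two edges each. Read in the forward direction, one has costs $2,2$ and the other has costs $\Omega,1$. Put $\varepsilon=0$ for an even arc and $\varepsilon=1$ for an odd arc. From $u$ to $v$, the gadget consists of the following parts in series:

1. an edge of cost $7p-5-\varepsilon$ and an edge of cost $7q-5$;
2. a diamond, an edge of cost $1$, and a second diamond;
3. $1+\varepsilon$ edges of cost $1$.

Every path through the gadget has length $8+\varepsilon$. Its interior is bipartite, so the interior states form two disjoint copies with no move between them. A play that enters a copy must run through it to the other end. The side chosen in a diamond has no influence on the later legal moves.

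Going forward, the mover in a diamond therefore chooses the side with costs $2,2$, and the whole gadget costs $(7p,7q)$. Going backward, the mover chooses the edge of cost $1$, and the opponent pays $\Omega$. The two diamonds are entered by different players, so a backward traversal costs both players at least $\Omega$.

Thus the undirected game is the scaled network game with additional reverse arcs, each of which costs both players at least $\Omega$. Consider a position of the network game. By induction, every move that is legal in the network has its scaled value, which is less than $\Omega$ for both players. Any other move uses a reverse arc or can only be completed by one, so it is not chosen. Hence the values agree.

The gadgets are series-parallel and have at most ten interior vertices, which gives the width bounds. If the network has owners, their two-coloring extends to a proper two-coloring of all gadgets. ∎

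Both reductions start from the following PSPACE-complete problem (Stockmeyer and Meyer [10]).

**Definition** (Quantified 3-Sat).

> GIVEN: A formula $F=\exists x_1\forall x_2\cdots\forall x_n\,\phi$, where $\phi$ is a conjunction of clauses $C_j$ with three literals each.
>
> QUESTION: Is $F$ true?

Let $Q_i=A$ for odd $i$ and $Q_i=B$ for even $i$. Then $F$ is true exactly if $A$ can make $\phi$ true in the game where $Q_i$ sets $x_i$, for $i=1,\dots,n$.

## 3. Spe-paths on bipartite graphs of treewidth four

**Theorem 2.** *Shortest Path Game is strongly PSPACE-complete on bipartite graphs of treewidth at most four and constant pathwidth, both in the directed and in the undirected case.*

**Proof.** By Lemma 1 it suffices to construct a suitable network with owners. We write $[\alpha,\beta]$ if $A$ pays $\alpha$ and $B$ pays $\beta$. Arcs without stated costs are free. Let $K=4n+2$ and $M=K+5$. The owner of $t$ is arbitrary. The network has four parts.

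- **Assignment.** There are vertices $s=u_0,u_1,\dots,u_n$ and $z_1,\dots,z_n$. Player $Q_i$ owns $u_{i-1}$, and $B$ owns $u_n$ and all $z_i$. The arcs are $u_{i-1}\to u_i$ and $u_{i-1}\to z_i\to u_i$, and $z_i\to t$ with cost $[0,M]$.

- **Lookup path.** There is a directed path $b_1,a_1,b_2,a_2,\dots,b_{2n},a_{2n},e$. Player $A$ owns the $a_k$, and $B$ owns the $b_k$ and $e$. The path has the following *exits*:
  - $b_k\to t$ with cost $[2k,K-2k]$, for all $k$;
  - $a_k\to t$ with cost $[K+2k,M]$, for odd $k$;
  - $a_k\to z_{k/2}$ with cost $[K+2k,0]$, for even $k$.

- **Literals.** For every occurrence $\lambda$ of $x_i$ or $\bar x_i$ in a clause there is a vertex $y_\lambda$ of $B$ and a vertex $d_\lambda$ of $A$. The arcs are:
  - $y_\lambda\to b_1$ with cost $[K-4i+2,4i]$;
  - $y_\lambda\to t$ with cost $[0,M]$;
  - $e\to d_\lambda\to y_\lambda$;
  - $d_\lambda\to t$ with cost $[K+4i+1,0]$.

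- **Clauses.** For each clause $C_j$ there is a vertex $c_j$ of $A$ and an arc $u_n\to c_j$. A positive occurrence $\lambda$ in $C_j$ gives an arc $c_j\to y_\lambda$ with cost $[0,2]$. A negative occurrence gives a vertex $f_\lambda$ of $B$, a vertex $g_\lambda$ of $A$, and the arcs:
  - $c_j\to f_\lambda$ with cost $[2,0]$, and $f_\lambda\to g_\lambda\to y_\lambda$;
  - $f_\lambda\to t$ with cost $[K-2,K+4]$;
  - $g_\lambda\to t$ with cost $[K+1,M]$.

A play that reaches $u_n$ defines an assignment: $x_i$ is true exactly if $z_i$ has been visited.

**Claim.** *Suppose the play reaches $b_1$ from $y_\lambda$, where $\lambda$ is an occurrence of $x_i$ or $\bar x_i$. Then the value is $[2\kappa,K-2\kappa]$, where $\kappa=2i-1$ if $x_i$ is true and $\kappa=2i$ otherwise.*

**Proof of claim.** At this point $b_1$ and all of $u_0,\dots,u_n$ have been visited. So from any unvisited $z$-vertex or $y$-vertex the only move leads to $t$.

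In $d_\mu$ with $\mu\ne\lambda$, player $A$ moves to $y_\mu$, which gives the value $[0,M]$. In $d_\lambda$ it has to move to $t$. Hence $B$ selects $d_\lambda$ in $e$, and the value there is $[K+4i+1,0]$.

Now go backward along the lookup path. Every exit of $B$ has positive cost for $B$, so $B$ continues as long as this value is unchanged. An available exit in $a_k$ has value $[K+2k,M]$. Player $A$ prefers it to $[K+4i+1,0]$ exactly if $k\le2i$. The exit in $a_{2i}$ is available exactly if $x_i$ is false, and the exit in $a_{2i-1}$ is always available. Thus the value first changes in $a_\kappa$, to $[K+2\kappa,M]$. Then $B$ exits in $b_\kappa$, which gives $[2\kappa,K-2\kappa]$. For $k<\kappa$ nobody exits, since $K+2k>2\kappa$ and $K-2k>K-2\kappa$. This proves the claim.

In $y_\lambda$, the move to $b_1$ therefore has value $[K,K+2]$ if $x_i$ is true and $[K+2,K]$ if $x_i$ is false. Player $B$ prefers either to paying $M$.

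Suppose that $\lambda$ is negative. If $x_i$ is true, both players continue in $g_\lambda$ and $f_\lambda$, and the value in $f_\lambda$ is $[K,K+2]$. If $x_i$ is false, $A$ would move from $g_\lambda$ to $t$. Hence $B$ moves from $f_\lambda$ to $t$, with value $[K-2,K+4]$.

Adding the arc out of $c_j$, we see that for either sign the choice of $\lambda$ in $c_j$ has value
$$[K,K+4]\ \text{ if $\lambda$ is true},\qquad [K+2,K+2]\ \text{ if $\lambda$ is false}.$$
Since $M>K+4$, player $B$ never uses an arc $z_i\to t$ while the assignment is being made. Player $A$ strictly prefers the first outcome and $B$ the second. Therefore the spe-path meets the bounds $C_A=K$ and $C_B=K+4$ exactly if $F$ is true.

It remains to give a tree decomposition. Its main path consists of the following bags.

1. For $i=1,\dots,n$, take the bags $\{t,b_1,u_{i-1},v,v'\}$, where $vv'$ runs through the arcs of the lookup path from $a_{2i-2}$ (from $b_1$ if $i=1$) to $a_{2i}$. They are followed by $X_i=\{t,b_1,u_{i-1},u_i,a_{2i}\}$.
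2. Then take $\{t,b_1,u_n,a_{2n},e\}$, followed by $Y_j=\{t,b_1,u_n,e,c_j\}$ for all clauses.

Attach $\{t,u_{i-1},u_i,a_{2i},z_i\}$ to $X_i$. For each occurrence $\lambda$ in $C_j$, attach $\{t,b_1,e,c_j,y_\lambda\}$ to $Y_j$. To this new bag attach $\{t,e,y_\lambda,d_\lambda\}$ and, if $\lambda$ is negative, $\{t,c_j,y_\lambda,f_\lambda,g_\lambda\}$.

The width is four. At most nine bags hang from any bag of the main path, and merging them into it gives a path decomposition of constant width. All costs in the network are $O(n)$. ∎

## 4. Spe-paths on graphs of treewidth two

At treewidth two we store information in a different way. A play that runs along a path leaves one state of each vertex unused. The first passage thus determines who moves where on the way back. The main difficulty is that all arcs intended for the way back are also available during the first passage.

**Theorem 3.** *Shortest Path Game is strongly PSPACE-complete on graphs of treewidth at most two and constant pathwidth, both in the directed and in the undirected case.*

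The proof occupies the rest of this section. We write $\bar P$ for the opponent of $P$.

### 4.1. An auxiliary game

Let $m=2n$ and $\pi_0=B$. For $j=1,\dots,m$, player $\pi_{j-1}$ chooses $\pi_j\in\{A,B\}$. A choice $\pi_{2i-1}\ne Q_i$ is a *foul*, committed by $\pi_{2i-2}$. If a foul occurs, the player who committed the first one loses. Otherwise let $x_i$ be true exactly if $\pi_{2i}=A$, and let $A$ win exactly if $\phi$ is true.

Until a foul occurs, $x_i$ is chosen by $Q_i$. The winner of the formula game can therefore follow its strategy and never foul. Hence $A$ wins the auxiliary game exactly if $F$ is true.

Let $y_j$ be the truth value of "$\pi_j=\pi_m$". The statement "$\pi_m$ has won" is the disjunction of the following statements:

- for some $i$, the choice of $\pi_{2i-1}$ is a foul, no earlier choice is a foul, and $\pi_{2i-2}\ne\pi_m$;
- there is no foul, $\phi$ is true, and $\pi_m=A$;
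- there is no foul, $\phi$ is false, and $\pi_m=B$.

Note that $\pi_j=B$ holds exactly if $y_j=y_0$. So "$\pi_m$ has won" can be written as an AND/OR formula $\Psi$ in the literals $y_j,\bar y_j$, of polynomial size and constant depth, with unbounded fan-in.

We regard $\Psi$ as a tree whose root $\rho$ is an OR node. For a leaf $\ell$, put $g(\ell)=2j$ if it is labelled $y_j$, and $g(\ell)=2j+1$ if it is labelled $\bar y_j$.

### 4.2. Construction of the network

Let
$$N=2m+1,\qquad R=7N,\qquad L=(N+2)R.$$
Costs are again written as (mover, opponent), and arcs without stated costs are free. A *link* is a pair of opposite arcs of the same parity.

- **First tree.** There is a vertex $r_\nu$ for each node $\nu$ of $\Psi$, and a link for each edge of $\Psi$. The link is odd if it joins an AND node and an OR node, and even otherwise. Each leaf $r_\ell$ has a loop.

- **Tape.** There are vertices $s=u_0,u_1,\dots,u_N$. For even $k<N$, an odd link joins $u_k$ and $u_{k+1}$. For odd $k<N$, both an even and an odd link join them. An even link joins $u_N$ and $r_\rho$. The arcs of these links that point towards $r_\rho$ are *forward arcs* and cost $(R,R)$.

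- **Exits.** There are vertices $v_0,\dots,v_N$ and $h$. For each $k$ there is an odd arc $u_k\to v_k$, and there are two arcs $v_k\to h$:
  - an even one with cost $(2N+2-2k,\;2N+2k)$;
  - an odd one with cost $(2N+2+2k,\;2N-2k)$.

- **Sink.** There is a vertex $w$ with a loop of cost $(4L,L)$. There is an even arc $h\to w$ of cost $(L+1,0)$ and an even arc $w\to t$ of cost $(4L+1,0)$.

- **Second tree.** There is a vertex $w_\nu$ for each node of $\Psi$, and a link for each edge. The links to leaves are odd and the others are even. An odd link joins $w$ and $w_\rho$. The root $w_\rho$ has a loop of cost $(L,4L)$. Each leaf $w_\ell$ has a loop of cost
$$\bigl(3L+2N+2g(\ell),\;2N-2g(\ell)\bigr).$$

- **Connections.** For each leaf $\ell$ there is an even arc $w_\ell\to r_\ell$, and an odd *crossing arc* $r_\ell\to w_\ell$ of cost $(3L,3L)$.

To bound the treewidth, eliminate vertices in the following order, each time joining the neighbors of the eliminated vertex. First take $t$ and all $v_k$, then $u_0,\dots,u_N$, and then the pairs $r_\nu,w_\nu$ with $\nu\ne\rho$, from the leaves upward. Each vertex has at most two neighbors when it is eliminated, and the cycle $h,r_\rho,w_\rho,w$ remains. So the treewidth is two.

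Deleting $h$, $w$ and $r_\rho$ leaves $t$, a caterpillar, and a subgraph of the two joined trees. The joined trees have a path decomposition with one bag for each leaf $\ell$, in depth-first order, containing $r_\nu$ and $w_\nu$ for all $\nu$ on the path from $\rho$ to $\ell$. As $\Psi$ has constant depth, the pathwidth is constant. The size and the costs of the network are polynomial.

### 4.3. PSPACE-completeness

The *opening* of a play is its initial part up to the first arrival in $h$ or the first traversal of a crossing arc, whichever happens earlier. Every play has an opening.

> **(Observation)** If an opening ends in $h$ and visits a leaf $r_\ell$, then it descends directly from $r_\rho$ to $r_\ell$, takes the loop, and ascends directly to $r_\rho$. It visits no other leaf.

Indeed, such an opening must leave the first tree through $r_\rho$. Immediately reversing a tree arc repeats a state, so the descent continues to a leaf and is followed by the loop. Each vertex on the way up is then visited for the second time. A further descent from it could never be undone.

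**Claim 1.** *Suppose an opening ends in the state $(h,P)$. If it has visited a leaf $r_\ell$, the value for $(P,\bar P)$ is*
$$\bigl(4L+1+2N+2g(\ell),\;\;4L+1+2N-2g(\ell)\bigr).$$
*If it has visited no leaf, the value is $(5L+1,5L+1)$.*

**Proof of claim.** Neither $w$ nor the second tree has been visited. Player $P$ pays $L+1$ and moves to $w$. There it can finish at cost $4L+1$, take the loop at cost $4L$, or move to $w_\rho$.

In the last two cases the play must return to $(w,\bar P)$, where $\bar P$ has to finish at cost $4L+1$. We count only the costs before this return. Whenever the return can be completed at cost $(0,0)$, these costs are $(0,0)$ in equilibrium, by induction and the tie-breaking rule.

During the descent in the second tree, $\bar P$ moves in the inner vertices and $P$ in the leaves. Consider the arrival in a leaf $w_\ell$.

*Case I: $r_\ell$ was visited in the opening.* By the Observation, both states of $r_\ell$ are used. So $P$ must take the loop in $w_\ell$, after which there is a free return. Player $\bar P$ pays $2N-2g(\ell)<L$.

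*Case II: $r_\ell$ was not visited.* Player $P$ can move to $r_\ell$ and take the crossing arc, after which there is a free return. This costs $P$ only $3L$, which is less than the loop in $w_\ell$. Hence $P$ does move to $r_\ell$. Every way from there to $(w,\bar P)$ uses a crossing arc or the arc $h\to w$. In the latter case the mover in $h$ is $\bar P$, because $(h,P)$ is used. So $\bar P$ pays at least $L+1$, however the play continues.

The loop in $w_\rho$ costs $\bar P$ exactly $L$ and is followed by a free return. Consequently, $\bar P$ descends to the leaf of Case I if there is one. Then $P$ pays $3L+2N+2g(\ell)<4L$, so moving to $w_\rho$ is the best option for $P$ in $w$.

If there is no such leaf, $\bar P$ takes the loop in $w_\rho$. Both best options for $P$ in $w$ then cost $4L$ for $P$ and $L$ for $\bar P$. Adding $L+1$ for $P$ and $4L+1$ for $\bar P$ gives the stated values.

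**Claim 2.** *If an opening ends with a crossing arc and is followed by equilibrium play, each player pays at least $6L$ in total.*

**Proof of claim.** Each crossing arc costs both players $3L$, so we may assume that no second one is used. Let $P$ be the mover on the first arrival in $w$. Since $P$ prefers the loop to finishing at once, $w$ is visited twice and $\bar P$ pays $4L+1$ for the last arc. It remains to show that $P$ pays at least $3L$ between the two visits.

This is clear if $P$ takes the loop in $w$, so suppose that $P$ moves to $w_\rho$. Then the play did not arrive in $w$ from $w_\rho$, since a state would be repeated. It therefore arrived from $h$. Thus it passed through $r_\rho$ both before and after the crossing arc, and both states of $r_\rho$ are used.

The first tree can now be left only by a crossing arc, so the play does not enter it again. To return to $w$ it must use a loop of the second tree. Until the first such loop, $\bar P$ moves in the inner vertices and $P$ in the leaves. Hence this loop costs $P$ at least $3L$, which proves the claim.

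Call an opening *regular* if it consists of the following steps:

1. It runs directly from $u_0$ to $r_\rho$.
2. It descends to a leaf $r_\ell$, takes the loop, and returns to $r_\rho$.
3. It runs directly back along the tape to some $u_k$ and continues via $v_k$ to $h$.

Every choice of forward arcs, of $\ell$, of $k$ and of the last arc gives a legal opening. On the way back, exactly one backward arc leads to the unused state of the next tape vertex.

Put $Z=(N+1)R+4L+1+4N$ and $g=g(\ell)$. Let $E$ be the player who moves from $u_k$ to $v_k$. By Claim 1, a regular opening followed by equilibrium play has the total costs

| Arc from $v_k$ to $h$ | Cost for $E$ | Cost for $\bar E$ |
|---|---|---|
| even | $Z-2(g-k)$ | $Z+2+2(g-k)$ |
| odd | $Z+2(g-k)$ | $Z+2-2(g-k)$ |

All entries are at most $Z+2N+2$. This is less than $5L+1$, because $6N+2<R$.

**Claim 3.** *From every initial part of a regular opening, equilibrium play completes a regular opening.*

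**Proof of claim.** We show that an irregular opening followed by equilibrium play costs each player at least $5L+1$. If it ends with a crossing arc, this follows from Claim 2. If it ends in $h$ without visiting a leaf, it follows from Claim 1.

Otherwise it ends in $h$ and visits a leaf, so it uses at least $N+1$ forward arcs. With exactly $N+1$ forward arcs it would be regular, by the Observation. Hence each player pays at least $(N+2)R=L$ in the opening, and at least $4L+1$ afterwards by Claim 1.

At a proper initial part of a regular opening, the mover can always continue regularly. By backward induction, this gives the mover a total cost below $5L+1$. Every other move gives at least $5L+1$. This proves the claim.

We may thus restrict the game to regular openings. By the table, the restricted game has constant sum $2Z+2$. In $v_k$, player $\bar E$ takes the arc with the better value. Then $E$ pays $Z+2|g-k|$ and $\bar E$ pays $Z+2-2|g-k|$. Exactly one player pays at most $Z$, and we call that player the winner. So the player who leaves the tape wins exactly if $k=g$.

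It follows that the player who moves in $u_g$ on the way back wins. This player continues in all $u_k$ with $k>g$ and leaves in $u_g$. The opponent loses by leaving earlier.

Let $\pi_j$ be the mover in $u_{2j+1}$ during step 1. Then $\pi_0=B$, and $\pi_{j-1}$ determines $\pi_j$ by choosing the parity of the forward arc out of $u_{2j-1}$. So step 1 is a play of the auxiliary game. On the way back, $\pi_j$ moves in $u_{2j}$ and $\bar\pi_j$ moves in $u_{2j+1}$. Hence $\pi_m$ wins after the selection of $\ell$ exactly if the literal of $\ell$ is true.

In the descent of step 2, $\pi_m$ moves in the OR nodes and the opponent in the AND nodes. Therefore $\pi_m$ wins from $r_\rho$ exactly if $\Psi$ is true, that is, exactly if $\pi_m$ has won the auxiliary game.

Altogether, the spe-path meets the bounds $C_A=Z$ and $C_B=5L$ exactly if $F$ is true. Lemma 1 completes the proof of Theorem 3. ∎

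## 5. Shortest Path Game on bipartite graphs of treewidth three

Let $G$ be a directed or undirected bipartite graph, and let $n$ now denote its number of vertices. Plays are simple paths, and the color class of a vertex determines who moves there. We write costs as vectors $[\alpha,\beta]$, as in Section 3.

A *block* is a bridge or a maximal 2-connected subgraph of the underlying undirected graph. We identify it with its vertex set. Our algorithm performs backward induction on blocks and stores the results. We then show that only polynomially many blocks can occur at treewidth three.

### 5.1. Main part of the algorithm

For distinct vertices $v,x$ of a vertex set $D$, let $\operatorname{val}(D,v,x)$ be the value of the game in $G[D]$ from $v$ to $x$, with movers given by the color classes. If $x$ cannot be reached, the value is $\top$. The symbol $\top$ absorbs additions and is worse than every vector.

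In a connected graph $H$, all simple paths between two distinct vertices $u$ and $x$ pass through the same blocks $D_1,\dots,D_r$. They enter $D_i$ in a fixed vertex $v_{i-1}$ and leave it in a fixed vertex $v_i$, where $v_0=u$ and $v_r=x$. After $v_i$ has been reached, the remaining game does not depend on the earlier moves. Adding a fixed vector does not change a lexicographic comparison. So the value of the game in $H$ from $u$ to $x$ is
$$S(H,u,x)=\sum_{i=1}^{r}\operatorname{val}(D_i,v_{i-1},v_i). \tag{1}$$
We also put $S(H,x,x)=[0,0]$.

If $D$ is a block, then $G[D]-v$ is connected, and
$$\operatorname{val}(D,v,x)=\min_u\,\bigl(\mathbf c(v,u)+S(G[D]-v,\,u,\,x)\bigr). \tag{2}$$
Here $u$ ranges over the neighbors of $v$ in $D$ (out-neighbors in the directed case), and $\mathbf c(v,u)$ is the cost vector of the move. The minimum refers to the preferences of the mover in $v$. An empty minimum is $\top$.

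The algorithm evaluates $S(G,s,t)$ on the component of $s$ by (1) and (2), computing each triple $(D,v,x)$ only once. The recursion terminates because the blocks shrink. The stored minimizers, with remaining ties resolved by vertex number, yield the spe-path.

Every triple that occurs satisfies the following invariant.

> There is a path $W$ in the underlying graph, possibly empty, such that $W$ followed by $v$ is a path and $D$ is a block of $G-W$.

For the initial triples, take a path from $s$ to $v$ through the earlier blocks and omit $v$. A block remains a block when vertices outside it are deleted.

For the recursive step, every block of $G[D]-v$ is a block of $G-W-v$, because a 2-connected subgraph of $G-W$ containing an edge of $D$ lies in $D$. Extend $W$ by $v$ and by a path from $u$ through the earlier blocks of (1), stopping just before the entry vertex of the block in question. This preserves the invariant.

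### 5.2. The number of blocks

**Lemma 4.** *Let $G$ be an undirected graph with $n$ vertices and treewidth at most three. There are only $O(n^2)$ sets $D$ that are a block of $G-W$ for some path $W$.*

**Proof.** We may assume $n\ge3$. Since $G$ itself has $O(n)$ blocks, we may also assume that $W$ is nonempty.

The graph $G$ is a spanning subgraph of a 3-tree. Such a graph arises from a triangle by repeatedly joining a new vertex $v$ to an existing triangle $X$. We build a tree decomposition $T$, whose nodes are vertex sets, along with it. Start with the first triangle. In each step, attach $X\cup\{v\}$ to $X$, and attach the three new triangles to $X\cup\{v\}$. The tree $T$ has $O(n)$ nodes, these are distinct sets, and sizes three and four alternate along its paths. We fix $T$ and show that $D$ is determined by two nodes and their intersections with $D$.

Some node contains at least two vertices of $D$. Root $T$ in such a node, as close as possible to the nodes meeting $W$. For a non-root node $X$, let $S_X$ be its intersection with its parent, and let $Y_X$ be the set of vertices that occur only in the subtree of $X$. Then $|S_X|=3$, and $S_X$ separates $Y_X$ from the remaining vertices. Call $X$ *active* if
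$$|S_X\cap D|\ge2\quad\text{and}\quad Y_X\cap W\ne\emptyset.$$
Let $J$ be the subtree formed by the root and all nodes reachable from it through active nodes.

*We may assume that $J$ is a path.* For an active node $X$, the set $S_X$ contains at most one vertex of $W$. Hence $Y_X$ contains an end of $W$, since otherwise $W$ would pass through two vertices of $S_X$. Incomparable nodes have disjoint sets $Y_X$. So $J$ has at most two non-root nodes without children in $J$.

If some non-root node has two children in $J$, then it contains two vertices of $D$ and meets $W$. It is therefore also an admissible root, and we take it as the root instead. Its two children remain active, so by the bound just proved the new $J$ branches nowhere else. In either case $J$ is a path.

*The ends of $J$ and their intersections with $D$ determine $D\cap X$ for all nodes $X$ of $J$.* Assume that $J$ has an edge. Then the root meets $W$. Otherwise an active child $X$ of the root would satisfy $W\subseteq Y_X$ and would be a better root. As $W$ is connected, it now meets $S_X$ for every non-root node $X$ of $J$. So every triangle on $J$ has one vertex in $W$ and exactly two in $D$.

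Two consecutive triangles on $J$ share two vertices. Since each has exactly two vertices in $D$, the intersection of $D$ with one determines the intersection with the next. The first triangle is contained in an end of $J$, so all triangles are determined. An inner node of size four is the union of its two neighbors on $J$, so it is determined as well.

*These data determine $D$.* Consider the nodes $X$ outside $J$ that are adjacent to $J$. Their sets $S_X$ and $Y_X$ do not depend on where the root lies on $J$. Let $U$ consist of the vertices of $D$ in the nodes of $J$, together with those of these sets $Y_X$ for which $|S_X\cap D|\ge2$. The data determine $U$. None of these nodes $X$ is active, so $U\cap W=\emptyset$.

We also have $D\subseteq U$. Suppose that $D$ meets a set $Y_X$ with $|S_X\cap D|\le1$. The root contains a vertex of $D$ outside $S_X\cup Y_X$. Thus at most one vertex would separate $G[D]$, which is impossible for a block.

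It follows that $D$ is a block of $G[U]$. We know two of its vertices, and two vertices lie in at most one common block. So $D$ is determined. There are $O(n^2)$ choices for the ends of $J$, and at most $2^8$ choices for their intersections with $D$. ∎

### 5.3. Running time

Suppose that $G$ has treewidth at most three. By the invariant and Lemma 4, only $O(n^2)$ sets $D$ occur, and hence $O(n^4)$ triples $(D,v,x)$. Evaluating (2) requires one block decomposition and $O(n\deg v)$ table lookups and operations on costs. Since $G$ has $O(n)$ edges, summing over $D$, $x$ and $v$ gives the following result.

**Theorem 5.** *On directed or undirected bipartite graphs of treewidth at most three, the spe-path of Shortest Path Game can be computed in polynomial time, also for costs given in binary. The algorithm uses $O(n^5)$ additions and comparisons of costs.*

### 5.4. Other classes of graphs

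The graphs of Theorem 3 are planar, as they have treewidth two, but they are not outerplanar. The complexity on non-bipartite outerplanar graphs, which lie between the cactus graphs of [3] and our hard instances, remains open. Bipartite outerplanar graphs are covered by Theorem 5. Our reductions also use costs that grow with the formula, and we leave open whether hardness at bounded treewidth persists for a fixed finite set of positive costs.
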